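# Elastic-net Regularized Negative Binomial Regression at Every Signal Strength: Oracle Inequalities and the Minimax Sample Size

Claude

*Autonomous unpublished manuscript*

*Abstract:* We prove oracle inequalities for the elastic-net estimator in sparse negative binomial regression (NBR) that require no bound on the coefficients, the linear predictor or the estimator. For symmetric sub-Gaussian designs satisfying a restricted eigenvalue condition, the squared error is of order $s\log(ep/s)/n$ once $n\gtrsim s\log(ep/s)$, uniformly over all $s$-sparse vectors. The corresponding bounds of Zhang and Jia (2022) grow exponentially with the $\ell_1$ norm of the true vector. The proof rests on a truncated Fisher information, and it controls the most informative observations through their deviances. For the Gaussian design we also determine the minimax sample size, up to absolute constants, as a joint function of dimension, sparsity, dispersion, signal strength and accuracy. An elastic net with a data-driven tuning parameter attains this sample size unless the dispersion parameter and the signal are both large relative to the accuracy.

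## 1. Introduction

Counts whose variance exceeds their mean are often modeled by NBR. Given a covariate vector $X_i\in\mathbb R^p$, the response $Y_i$ is negative binomial (NB) with mean $\mu_i=\exp(X_i^\top\beta^*)$ and variance $\mu_i+\mu_i^2/\theta$, where $\theta>0$ is the dispersion parameter. We assume that $\beta^*$ has at most $s$ nonzero entries and allow $p\gg n$. Up to an additive constant, the average negative log-likelihood is

$$\ell_n(\beta)=\frac1n\sum_{i=1}^n\Big\{(\theta+Y_i)\log\big(\theta+e^{X_i^\top\beta}\big)-Y_iX_i^\top\beta\Big\}.$$

**Definition 1.** For $\lambda_1>0$ and $\lambda_2\ge0$, put $\mathrm{pen}(\beta)=\lambda_1\|\beta\|_1+\lambda_2\|\beta\|_2^2$. An *elastic-net estimator* $\hat\beta$ is any minimizer of $\ell_n+\mathrm{pen}$ over $\mathbb R^p$. We write $\Delta=\hat\beta-\beta^*$.

The closest earlier result is Theorem 3 of Zhang and Jia (2022). It assumes $|X_{ij}|\le L_0$, $\|\beta^*\|_1\le B$ and $\theta>1$. It also assumes an a priori bound on $\hat\beta$, strong log-concavity of the law of the responses, and the Stabil Condition of Bunea (2008) with a constant $k$. Apart from tolerance terms, its conclusion is

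$$\|\Delta\|_1\lesssim\frac{\lambda_1s}{ak+2\lambda_2},\qquad \mathrm E(X^\top\Delta)^2\lesssim\frac{\lambda_1^2s}{a(ak+2\lambda_2)},\tag{1.1}$$

where $\lambda_1\gtrsim L_0(\theta+e^{L_0B})\sqrt{\log p/n}$ and $a\le e^{-16L_0B}$. For random sign covariates and $s$ coefficients of size one, (1.1) is informative only when $n$ is exponential in $s$.

Xie and Xiao (2020) analyze the NB Lasso with bounded covariates under a condition of the form $n\gtrsim s^2\log p$. Li, Wei and Lei (2022) allow a covariate-dependent dispersion, with bounded linear predictors. Abramovich and Grinshtein (2016) and, for counts, Zilberman and Abramovich (2024) obtain the minimax order $s\log(ep/s)/n$ for fixed designs under boundedness assumptions on the model. The latter paper also treats Lasso and Slope relaxations.

The role of signal strength has been studied without sparsity in logistic regression (Chardon, Lerasle and Mourtada, 2024; Chen and Mazumdar, 2026) and in Poisson regression (Lerasle and Roche, 2026). The last paper exhibits a range of sample sizes in which the maximum likelihood estimator exists but does not have its asymptotic accuracy. We know of no earlier result giving the dependence of sparse NBR on signal strength and dispersion.

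**Contributions:**

- Theorem 1 gives oracle inequalities for every $\theta>0$, for fixed or random designs, and for unbounded covariates. The logarithmic factor is $\log(2p/s)$, and the required sample size is linear in $s$ up to this factor. For symmetric designs, the constants do not depend on $\beta^*$ (Corollary 1).
- Theorem 2 keeps the design assumptions of (1.1). It removes the assumptions on $\hat\beta$, on $\theta$ and on log-concavity, and it replaces the exponential constants by Fisher information quantities.
- For the standard Gaussian design, let $A=\epsilon^2\theta\mu/(\theta+\mu)$, where $\mu=e^{X^\top\beta^*}$. Theorem 4 shows that the smallest sample size at which $\ell_2$ error $\epsilon$ is attainable has the order
$$\frac{s\log(ep/s)}{\mathrm E\log(1+A)}+\frac{s}{\mathrm E\{A/(1+A)\}},$$
with absolute constants in both directions. Theorem 3 shows that an order of $s\log(ep/s)/\mathrm E\{A/(1+A)\}$ observations suffices for the elastic net.

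Several tools are borrowed. Localization by convexity follows van de Geer (2008), and the curvature comparison is the self-concordance argument of Bach (2010). Bounding a loss below by a Lipschitz function and then applying contraction is in the manner of Negahban et al. (2012) and Mendelson (2015). The passage from $\log p$ to $\log(p/s)$ follows Bellec, Lecué and Tsybakov (2018). Denominators of the form $\log(1+\text{signal-to-noise ratio})$ are familiar in sparse linear models; see Aksoylar, Atia and Saligrama (2017).

Section 2 contains the oracle inequalities. Section 3 applies them and determines the minimax sample size. The proofs are in Appendix S1, and the known results that they use are stated in Appendix S2.

## 2. High-dimensional NBR

Throughout, $p\ge2$, $1\le s\le p$, and the support $H$ of $\beta^*$ has at most $s$ elements. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. In a hypothesis, $C$ is sufficiently large and $c$ is sufficiently small.

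### 2.1 NBR

The pairs $(X_i,Y_i)$ are independent but need not be identically distributed. Let $(X,Y)$ be independent of the sample, with law equal to the average of the $n$ laws. For a fixed design, $X$ is therefore uniform on the rows. Expectations of functions of $X^\top\Delta$ are taken over $X$ only.

- **(C.1)** $Y_i\ge0$, and $\mathrm E(e^{aY_i}\mid X_i)\le\{1-\mu_i(e^a-1)/\theta\}^{-\theta}$ for all real $a$ with $\mu_i(e^a-1)<\theta$.

Equality holds in the NB model. The condition also holds for Poisson responses, and for NB responses whose dispersion parameters are at least $\theta$. Thus Section 2 needs only a lower bound on the true dispersion parameter. Differentiating at $a=0$ shows that (C.1) implies $\mathrm E(Y_i\mid X_i)=\mu_i$.

The Fisher information for a linear predictor $\eta$ is $w(\eta)=\theta e^\eta/(\theta+e^\eta)$. For one observation, with the index omitted, put

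$$q=\frac{\mu}{\theta+\mu},\qquad w=w(X^\top\beta^*)=\theta q,\qquad \xi=(1-q)(Y-\mu),\qquad h=(\theta+Y)q(1-q)=w+q\xi.$$

Moving the linear predictor by $u$ changes the loss by

$$\delta(u)=(\theta+Y)\log(1-q+qe^u)-Yu,$$

so that $\ell_n(\beta^*+b)-\ell_n(\beta^*)=n^{-1}\sum_i\delta_i(X_i^\top b)$. Let $\mathrm{dev}=\sup_u\{-\delta(u)\}\ge0$, which is half the deviance of the observation.

**Lemma 1.** *Under (C.1), each observation satisfies:*

*(i) $\log\mathrm E(e^{a\xi}\mid X)\le wa^2$ for $|a|\le1/2$;*

*(ii) $\delta(0)=0$, $\delta'(0)=-\xi$ and $he^{-|u|}\le\delta''(u)\le he^{|u|}$;*

*(iii) $P(\mathrm{dev}>y\mid X)\le2e^{-y}$ for $y>0$.*

By (iii), fitting one observation exactly gains only a constant amount of log-likelihood on average, however large its score is.

### 2.2 Truncated information and a basic inequality

Fix a level $\tau\ge1$ and put

$$r=\tau^{-1/2},\qquad v=\min(w,\tau),\qquad W=\mathrm Ev,\qquad \pi_\tau=P(w>\tau)\le W/\tau.$$

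The loss being minimized is not truncated. The choice $\tau=\max(1,\theta)$ gives $v=w$ and $\pi_\tau=0$.

Define a probability law $Q$ by $\mathrm E_Qf(X)=\mathrm E\{vf(X)\}/W$, and let $\bar x=\mathrm E_QX$. We write $X^{(j)}$ for the $j$th coordinate of $X$.

- **(C.2)** $\mathrm E_Q\exp\{(X^{(j)}-\bar x_j)^2/L^2\}\le2$ for $j=1,\dots,p$.

We speak of the *bounded case* if also $\|X-\bar x\|_\infty\le L$ almost surely. A number $t\ge1$ is *admissible* if we are in the bounded case or if $\tau t^2\le nW$.

Let $\rho$ be the Huber function, equal to $u^2/2$ for $|u|\le r$ and to $r|u|-r^2/2$ otherwise. For $m\in\{1,\dots,p\}$, put

$$D(b)=W\,\mathrm E_Q\,\rho(X^\top b),\qquad \|b\|_{(m)}=\max(\|b\|_1,\sqrt m\|b\|_2),\qquad t_m=t+\log(2p/m).$$

**Proposition 1.** *Assume (C.1) and (C.2). Let $t$ be admissible, $nW\ge\tau t_m$ and $M>0$. With probability at least $1-13e^{-t}$, every $b$ with $\|b\|_{(m)}+|\bar x^\top b|/L\le M$ satisfies*

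$$\ell_n(\beta^*+b)-\ell_n(\beta^*)\ge\frac{D(b)}3-C_0LM\sqrt{\frac{Wt_m}n}-4\pi_\tau-\frac{2t}n,$$

*where $C_0$ is an absolute constant.*

This yields an oracle inequality with no eigenvalue condition.

**Proposition 2.** *Assume (C.1) and (C.2). Let $t$ be admissible and $nW\ge C\tau t_m$. Fix $\lambda\ge CL\sqrt{Wt_m/n}$ and $\Gamma\ge0$. With probability at least $1-13e^{-t}$, for all tuning parameters such that*

$$\mathrm{pen}(\beta^*)-\mathrm{pen}(\beta^*+b)+\frac\lambda4\|b\|_{(m)}\le\frac{D(b)}6+\Gamma\quad\text{for all }b\in\mathbb R^p,\tag{2.1}$$

*every elastic-net estimator satisfies*

$$D(\Delta)+\lambda\|\Delta\|_{(m)}\le C(\Gamma+\pi_\tau+t_m/n).$$

### 2.3 Estimation and prediction error at every signal strength

We use an $L^1$ form of the restricted eigenvalue condition.

- **(C.3)** For some $\kappa>0$, $\mathrm E_Q|X^\top b|\ge\kappa\|b\|_2$ whenever $\|b\|_1\le4\sqrt s\|b\|_2$.

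This is equivalent to the usual $L^2$ form when the $L^4(Q)$ and $L^2(Q)$ norms of $X^\top b$ are uniformly comparable. Section 3 verifies (C.2) and (C.3) with constants that do not depend on $\beta^*$.

**Theorem 1.** *Assume (C.1)–(C.3), let $t$ be admissible, and fix $\lambda$ with*

$$CL\sqrt{\frac{Wt_s}n}\le\lambda\le\frac{\kappa W}{180\sqrt{s\tau}}.\tag{2.2}$$

*With probability at least $1-13e^{-t}$, for all $\lambda_1\in[\lambda,12\lambda]$ and all $\lambda_2$ with $8\lambda_2\|\beta^*\|_\infty\le\lambda_1$,*

$$\max\Big(\frac{\|\Delta\|_1}{\sqrt s},\|\Delta\|_2\Big)\le C\Big(\frac{\lambda\sqrt s}{\kappa^2W}+\frac{\pi_\tau}{\lambda\sqrt s}\Big),\qquad \big(\mathrm E_Q|X^\top\Delta|\big)^2\le C\Big(\frac{\lambda^2s}{\kappa^2W^2}+\frac{\pi_\tau}W\Big).$$

In particular, take $\tau=\max(1,\theta)$ and the smallest $\lambda$ in (2.2). Then

$$\|\Delta\|_2^2\le\frac{CL^2}{\kappa^4}\cdot\frac{s\{\log(2p/s)+t\}}{n\,\mathrm Ew}\qquad\text{once}\qquad n\,\mathrm Ew\ge\frac{C\tau L^2}{\kappa^2}\,s\,t_s.$$

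The restriction on $\lambda_2$ limits the ridge bias. It is weaker than the restriction $\lambda_2\le\lambda_1/(8B)$ behind (1.1), and the Lasso always satisfies it.

### 2.4 The prediction error under the Stabil Condition

We now return to bounded covariates and an $L^2$ eigenvalue condition. Let $\mathcal I=\mathrm E(wXX^\top)$.

**Theorem 2.** *Assume (C.1), $0<\|\beta^*\|_1\le B$, and $\|X\|_\infty\le L_0$ and $w\le\tau$ almost surely. Suppose that, for some $k_w>0$,*

$$b^\top\mathcal Ib\ge k_w\|b_H\|_2^2\quad\text{whenever}\quad\|b_{H^c}\|_1\le2\|b_H\|_1.\tag{2.3}$$

*Let $t\ge1$, $nW\ge C\tau t_1$, $\lambda_1\ge CL_0\sqrt{Wt_1/n}$ and $8\lambda_2\|\beta^*\|_\infty\le\lambda_1$. Put $F=1+L_0B\sqrt\tau$. With probability at least $1-13e^{-t}$,*

$$\|\Delta\|_1\le\frac{CF\lambda_1s}{k_w},\qquad\Delta^\top\mathcal I\Delta\le\frac{CF^2\lambda_1^2s}{k_w}.$$

*If $108L_0\sqrt\tau\,\lambda_1s\le k_w$, both bounds hold with $F=1$.*

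**Remark 1.** Consider the setting of (1.1). Scaling $b$ to infinity removes the tolerance from the Stabil Condition on the cone in (2.3). Since $e^{-L_0B}/2\le w\le e^{L_0B}$, Theorem 2 applies with $k_w=ke^{-L_0B}/2$ and $\tau=e^{L_0B}$.

Even with these worst-case values, the factors $1/a\ge e^{16L_0B}$ and $1/a^2\ge e^{32L_0B}$ in (1.1) become $C(1+L_0B)e^{3L_0B/2}$ and $C(1+L_0B)^2e^{3L_0B}$. In $\lambda_1$, the factor $\theta+e^{L_0B}$ becomes $\sqrt W\le\min(\theta,e^{L_0B})^{1/2}$. If $2\lambda_2\ge ak$, or if our sample size condition fails at the matching confidence level, the $\ell_1$ bound in (1.1) is at least of order $B$. The zero estimator already achieves that order.

**Remark 2.** Removing the log-concavity assumption, (H.4) in Zhang and Jia (2022), is necessary for the theorem to apply to NB data. Let $\psi(j)\ge0$ be minus the log-probability of the response vector $(j,0,\dots,0)$. That assumption implies $\psi(0)+\psi(2j)-2\psi(j)\ge\gamma j^2$ for some $\gamma>0$ and all $j$. For NB responses with bounded linear predictors, however, $\psi(j)=O(j)$.

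## 3. Applications of the oracle inequalities

### 3.1 Symmetric designs

**Corollary 1.** *Assume (C.1), and let $X$ and $-X$ have the same law. Suppose that $\mathrm E\exp\{(X^{(j)})^2/L_0^2\}\le2$ for all $j$, and that $\mathrm E|X^\top b|\ge\kappa_0\|b\|_2$ whenever $\|b\|_1\le4\sqrt s\|b\|_2$. There are constants $C_\theta,C_\theta'$, depending only on $\theta$, with the following property. If $t\ge1$,*

$$n\ge C_\theta'\big(L_0^2\kappa_0^{-2}s\,t_s+t^2\big),\qquad\lambda_1=C_\theta L_0\sqrt{t_s/n},\qquad8\lambda_2\|\beta^*\|_\infty\le\lambda_1,$$

*then, with probability at least $1-13e^{-t}$,*

$$\max\Big(\frac{\|\Delta\|_1}{\sqrt s},\ \|\Delta\|_2,\ \frac{\mathrm E|X^\top\Delta|}{\kappa_0}\Big)\le\frac{C_\theta'L_0}{\kappa_0^2}\sqrt{\frac{s\{\log(2p/s)+t\}}n}.$$

For independent random signs, $\kappa_0$ is an absolute constant by Khintchine's inequality, and $\mathrm E(X^\top\Delta)^2=\|\Delta\|_2^2$. In the example following (1.1), the sufficient sample size thus falls from exponential in $s$ to order $s\log(ep/s)$.

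### 3.2 Gaussian designs and a data-driven tuning parameter

For Gaussian covariates, the constants are also free of $\theta$ and $\tau$.

**Lemma 2.** *Let $X\sim N(0,\Sigma)$, with $\Sigma$ positive definite and $\Sigma_{jj}\le1$. For all $\beta^*$, $\theta$ and $\tau$, condition (C.2) holds with $L=2$, and $\mathrm E_Q|X^\top b|\ge(b^\top\Sigma b)^{1/2}/4$ for all $b$.*

Theorem 1 therefore bounds the squared prediction error $\Delta^\top\Sigma\Delta$ for these designs.

In the rest of Section 3, the observations are i.i.d., $X\sim N(0,I_p)$, and $Y$ given $X$ is NB with known $\theta$. Let $R=\|\beta^*\|_2$ and $Z\sim N(0,1)$. For an accuracy $\epsilon\in(0,1]$, define

$$A=\epsilon^2w(RZ),\qquad G=\mathrm E\frac A{1+A},\qquad J=\mathrm E\log(1+A),\qquad\bar s=s\log(ep/s).$$

Note that $G\le J$. Put $\hat w(0)=0$ and $\hat w(y)=\theta y/(\theta+y-1)$ for $y\ge1$.

**Theorem 3.** *There is an absolute constant $K\ge1$ with the following property. Let*

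$$\tau=\frac{K^2}{\epsilon^2},\qquad\hat W=\frac1n\sum_{i=1}^n\min\{\hat w(Y_i),\tau\},\qquad\lambda_1=\frac{\hat W}{120\sqrt{s\tau}},\qquad8\lambda_2\|\beta^*\|_\infty\le\lambda_1.$$

*If $t\ge1$ and $nG\ge C(s\,t_s+t^2)$, then, with probability at least $1-15e^{-t}$, we have $\lambda_1>0$ and $\|\hat\beta-\beta^*\|_2\le\epsilon$.*

This choice of $\lambda_1$ does not use $R$.

### 3.3 The minimax sample size

Let $n^*=n^*(p,s,\theta,R,\epsilon)$ be the smallest $n$ for which some estimator $\tilde\beta$ satisfies

$$P(\|\tilde\beta-\beta^*\|_2\le\epsilon)\ge3/4\quad\text{for every $s$-sparse $\beta^*$ with }\|\beta^*\|_2=R.$$

**Theorem 4.** *For all $3\le s\le p$, $\theta>0$, $R>0$ and $0<\epsilon\le c\min(1,R)$,*

$$c\Big(\frac{\bar s}J+\frac sG\Big)\le n^*\le C\Big(\frac{\bar s}J+\frac sG\Big).$$

The two terms reflect different requirements. Locating a sparse vector takes information of order $\bar s$, and one observation supplies an amount of order $J$. Estimating $s$ coefficients also requires resolving $s$ directions, and one observation resolves at most one direction, however precise it is.

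**Corollary 2.** *Under the assumptions of Theorem 4, the following hold with absolute constants.*

*(i) If $\epsilon^2\min(\theta,e^{3R^2/2})\le1$, then*

$$n^*\asymp\frac{s\log(ep/s)}{\epsilon^2\,\mathrm Ew(RZ)},$$

*and the elastic net of Theorem 3 attains this order.*

*(ii) If $\theta\ge1$ and $R\ge\log\theta$, then*

$$n^*\asymp s+\frac{s\log(ep/s)}{\log(1+\theta\epsilon^2)}.$$

For fixed $\theta$, part (i) covers every $R$ once $\epsilon\le\theta^{-1/2}$. In part (ii) we have $\mathrm Ew(RZ)\asymp\theta$, so the untruncated formula in (i) becomes false as $\theta\epsilon^2\to\infty$.

## 4. Conclusions

The elastic net for NBR attains the order $s\log(ep/s)/n$ without any bound on the signal. Under a Gaussian design, the two scalar integrals $G$ and $J$ determine the minimax sample size.

Two questions remain open. First, outside the range of Corollary 2(i), the sample size $\bar s/G$ proved for the elastic net exceeds $n^*$ by a factor of order $\min\{J/G,\log(ep/s)\}$. Our optimal estimator for large $J/G$ searches over supports, and we do not know whether a convex method can match it. Second, Section 2 needs only a lower bound on the dispersion parameter, but we have not shown that the optimal dependence on an unknown $\theta$ can be attained adaptively.

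## Supplementary Material

## S1. Proofs

### S1.1 Proof of Lemma 1

(i) For $|a|<1$ we have $qe^{|a|(1-q)}<1$. Since $\xi=(1-q)Y-w$, condition (C.1) gives

$$\log\mathrm E(e^{a\xi}\mid X)\le\theta\log\frac{1-q}{1-qe^{a(1-q)}}-aw=\theta\sum_{j\ge2}\frac{a^j(1-q)^j}{j!}\sum_{l\ge1}l^{j-1}q^l.$$

The inner sum is at most $\sum_l l(l+1)\cdots(l+j-2)q^l=(j-1)!\,q/(1-q)^j$. The right side is therefore at most $w\sum_{j\ge2}|a|^j/j$, which is at most $wa^2$ for $|a|\le1/2$.

(ii) Differentiation gives $\delta'(0)=-\xi$ and $\delta''(u)=he^u/(1-q+qe^u)^2$. The number $1-q+qe^u$ lies between $1$ and $e^u$.

(iii) Write $-\delta(u)=Y\nu(u)-\theta\log(1-q+qe^u)$, where $\nu(u)=u-\log(1-q+qe^u)$ has the sign of $u$. Condition (C.1) with $a=\nu(u)$ says that $\mathrm E(e^{-\delta(u)}\mid X)\le1$. Each event $\{-\delta(u)>y\}$ thus has conditional probability at most $e^{-y}$.

For $u>0$ these events are upper half-lines in $Y$. They are nested, so their union also has conditional probability at most $e^{-y}$. For $u<0$ they are lower half-lines, and the same bound holds. ∎

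### S1.2 Proof of Proposition 1

*Step 1: a Lipschitz minorant.* Let $\alpha=v/w\in(0,1]$ and

$$\phi(u)=\alpha\{-\xi u+e^{-1}h\rho(u)\}.$$

Since $r\le1$, Lemma 1(ii) gives $\delta''\ge e^{-1}h\rho''$ almost everywhere, so $\alpha\delta\ge\phi$. Also $(1-\alpha)\delta\ge-\mathrm{dev}\cdot1(w>\tau)$. Hence

$$\delta(u)\ge\phi(u)-\mathrm{dev}\cdot1(w>\tau).\tag{S.1}$$

Lemma 1(iii) gives $\mathrm E(e^{\mathrm{dev}/2}\mid X)\le3$. Consequently $\mathrm E\exp\{\frac12\sum_i\mathrm{dev}_i1(w_i>\tau)\}\le e^{2n\pi_\tau}$, and with probability at least $1-e^{-t}$,

$$\sum_i\mathrm{dev}_i1(w_i>\tau)\le4n\pi_\tau+2t.\tag{S.2}$$

Put $U=\alpha\xi$. Since $0\le\alpha h\le v+|U|$, the function $\phi$ vanishes at zero and is Lipschitz with constant $\zeta=2|U|+rv>0$. By Lemma 1(i) and $vr^2\le1$,

$$\mathrm E\{\cosh(rU/2)-1\mid X\}\le e^{vr^2/4}-1\le vr^2/2.$$

Combine this with $y^2e^{|y|/2}\le C(\cosh y-1)$, $\zeta^2\le8U^2+2v$ and $r\zeta/8\le r|U|/4+1/8$. For an absolute constant $C_1$, we obtain

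$$\mathrm E(\zeta^2e^{r\zeta/8}\mid X)\le C_1v.\tag{S.3}$$

*Step 2: the sum of squared Lipschitz constants.* In the bounded case, let $\mathcal E$ be the whole sample space. Otherwise $\tau t^2\le nW$, and we put $\bar\zeta=\max(8,\sqrt{C_1})\sqrt{nW}$. By (S.3),

$$P(\max_i\zeta_i>\bar\zeta)\le C_1nW\bar\zeta^{-2}e^{-r\bar\zeta/8}\le e^{-t}.$$

For $a=r/(8\bar\zeta)$, the inequality $e^y\le1+ye^y$ and (S.3) give

$$\mathrm E\exp\Big\{a\sum_i\zeta_i^21(\zeta_i\le\bar\zeta)\Big\}\le e^{aC_1nW}.$$

Since $t/a\le CnW$, the event $\mathcal E=\{\sum_i\zeta_i^2\le CnW\}$ has probability at least $1-2e^{-t}$.

*Step 3: single coordinates.* Let $\sigma_1,\dots,\sigma_n$ be independent random signs, independent of the data. Put $\tilde x_{i0}=1$, $\tilde x_{ij}=(X_{ij}-\bar x_j)/L$ for $j\ge1$, and $g_j=\sum_i\sigma_i\zeta_i\tilde x_{ij}$. We claim that

$$\mathrm E\{\cosh(ag_j)1_{\mathcal E}\}\le e^{Ca^2nW}\qquad(0\le j\le p,\ 0<a\le r/8).\tag{S.4}$$

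Averaging over the signs replaces $\cosh(ag_j)$ by $\prod_i\cosh(a\zeta_i\tilde x_{ij})$. In the bounded case each factor is at most $1+a^2\zeta_i^2e^{a\zeta_i}$, so (S.3) proves the claim.

In the other case, $(2l)!\ge2^l(l!)^2$ gives $\cosh(yz)-1\le(e^{y^2/2}-1)e^{z^2}$. Hence

$$e^{-y^2/2}\cosh(yz)\le1+\tfrac12y^2e^{z^2}.$$

Independence, (S.3) and (C.2) now give

$$\mathrm E\prod_ie^{-a^2\zeta_i^2/2}\cosh(a\zeta_i\tilde x_{ij})\le\exp\Big\{\frac{C_1a^2}2\sum_i\mathrm E\big(v_ie^{\tilde x_{ij}^2}\big)\Big\}\le e^{2C_1a^2nW}.$$

On $\mathcal E$ we have $\prod_ie^{a^2\zeta_i^2/2}\le e^{Ca^2nW}$, which proves (S.4).

*Step 4: the supremum.* Let $\mathcal T$ be the set of vectors $b$ in the proposition. Let $\bar g$ be the root mean square of the $m$ largest values among $|g_1|,\dots,|g_p|$. Splitting the sum into these $m$ coordinates and the others gives $|\sum_{j\ge1}g_jb_j|\le2\bar g\|b\|_{(m)}$. Therefore

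$$\sup_{b\in\mathcal T}\Big|\sum_i\sigma_i\zeta_iX_i^\top b\Big|\le2LM\max(\bar g,|g_0|).$$

The function $y\mapsto\cosh(a\sqrt y)$ is convex, so $\cosh(a\bar g)\le m^{-1}\sum_{j=1}^p\cosh(ag_j)$.

Put $\mathcal S=\sup_{b\in\mathcal T}|\sum_i\sigma_i\phi_i(X_i^\top b)|$. Apply the contraction inequality (F2), conditionally on the data, to the functions $y\mapsto\phi_i(y/\zeta_i)$. Together with (S.4), it gives

$$\mathrm E\Big\{\cosh\Big(\frac{a\mathcal S}{4LM}\Big)1_{\mathcal E}\Big\}\le\frac{2p}m\,e^{Ca^2nW}.$$

Take $a=\frac18\sqrt{t_m/(nW)}\le r/8$. For $z=CLM\sqrt{nWt_m}$, Markov's inequality and Step 2 yield $P(\mathcal S>z)\le3e^{-t}$.

For $b\in\mathcal T$, condition (C.2) gives $\|X^\top b\|_{L^2(Q)}\le L\|b\|_1+|\bar x^\top b|\le LM$. Hence

$$\sum_i\mathrm E\phi_i(X_i^\top b)^2\le C_1nWL^2M^2\le z^2.$$

Moreover, $\sum_i\mathrm E\phi_i(X_i^\top b)=nD(b)/e$. By symmetrization (F1), with probability at least $1-12e^{-t}$,

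$$\sup_{b\in\mathcal T}\Big|\sum_i\phi_i(X_i^\top b)-\frac neD(b)\Big|\le4z.$$

Combining this with (S.1) and (S.2) completes the proof. ∎

### S1.3 Proof of Proposition 2

Let $\Psi(b)=D(b)/6+\lambda\|b\|_{(m)}/4$ and $z=C_2(\Gamma+\pi_\tau+t_m/n)$, where $C_2$ is a large absolute constant.

If $\Psi(b)\le z$, Jensen's inequality gives $W\rho(\bar x^\top b)\le6z$. Since $\rho(u)\ge\frac12\min(u^2,r|u|)$, it follows that

$$\|b\|_{(m)}+\frac{|\bar x^\top b|}L\le M:=\frac{4z}\lambda+\frac1L\Big(\sqrt{\frac{12z}W}+\frac{12z\sqrt\tau}W\Big).$$

Work on the event of Proposition 1 for this nonrandom $M$. If $C_2$ and the constants in the hypotheses are large enough, then

$$C_0LM\sqrt{\frac{Wt_m}n}=C_0z\Big\{\frac{4L}\lambda\sqrt{\frac{Wt_m}n}+\sqrt{\frac{12t_m}{nz}}+12\sqrt{\frac{\tau t_m}{nW}}\Big\}\le\frac z2.$$

Suppose that $\Psi(\Delta)>z$. By continuity, some $b$ on the segment $[0,\Delta]$ has $\Psi(b)=z$. By convexity, the objective at $\beta^*+b$ is no larger than at $\beta^*$. Proposition 1 and (2.1) then give

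$$0\ge\Psi(b)-\Gamma-\frac z2-4\pi_\tau-\frac{2t}n>0,$$

a contradiction. Thus $\Psi(\Delta)\le z$. ∎

### S1.4 Proof of Theorem 1

Apply (C.3) to a unit vector supported on $\{1,2\}$ and orthogonal to $\bar x$. This gives $\kappa\le\sqrt2L$. Hence (2.2) implies $nW\ge C\tau t_s$ and $t_s/n\le2\lambda^2/(\kappa^2W)$.

The restriction on $\lambda_2$ gives

$$\mathrm{pen}(\beta^*)-\mathrm{pen}(\beta^*+b)\le\lambda_1\big(\tfrac54\|b_H\|_1-\|b_{H^c}\|_1\big).\tag{S.5}$$

With $m=s$, the left side of (2.1) is therefore at most $\lambda_1(\frac52\sqrt s\|b\|_2-\frac34\|b\|_1)$. This is negative outside the cone in (C.3). Inside the cone it is at most $Way/6$, where

$$y=\mathrm E_Q|X^\top b|,\qquad a=\frac{180\lambda\sqrt s}{\kappa W}\le r.$$

Now $ay\le\rho(y)+a^2/2$, and $W\rho(y)\le D(b)$ by Jensen's inequality. So (2.1) holds with $\Gamma=Wa^2/12$, and Proposition 2 gives

$$D(\Delta)+\lambda\|\Delta\|_{(s)}\le CW\mathcal R^2,\qquad\mathcal R^2=\frac{\lambda^2s}{\kappa^2W^2}+\frac{\pi_\tau}W.$$

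This proves the estimation bound. It also gives $\rho(\mathrm E_Q|X^\top\Delta|)\le C\mathcal R^2$. Since $\mathcal R^2\le2r^2$, we conclude that $\mathrm E_Q|X^\top\Delta|\le C(\mathcal R+\mathcal R^2/r)\le C\mathcal R$. ∎

### S1.5 Proof of Theorem 2

We are in the bounded case with $L=3L_0$, and $\pi_\tau=0$. Use Proposition 2 with $m=1$ and $\lambda=\lambda_1$. The inequality $\rho(u)\ge u^2/\{2(1+|u|/r)\}$ gives

$$D(b)\ge\frac{b^\top\mathcal Ib}{2(1+L_0\sqrt\tau\|b\|_1)}.\tag{S.6}$$

Put $y=\|b_H\|_1$. By (S.5) and by the triangle inequality, respectively, the left side of (2.1) is bounded by each of

$$\lambda_1\big(\tfrac32y-\tfrac34\|b_{H^c}\|_1\big)\qquad\text{and}\qquad\lambda_1\big(\tfrac{17}8B-\tfrac34\|b\|_1\big).$$

It suffices to consider $b$ in the cone of (2.3) with $\|b\|_1\le3B$. For such $b$, (S.6) gives $D(b)\ge k_wy^2/(6Fs)$. Maximizing over $y$ shows that (2.1) holds with

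$$\Gamma=\min\{3\lambda_1B,\ 21F\lambda_1^2s/k_w\}.$$

Taking $b$ to be a coordinate vector in $H$ gives $k_w\le L_0^2W$, so $t_1/n\le\lambda_1^2/k_w$. Proposition 2 now yields the $\ell_1$ bound and $D(\Delta)\le CF\lambda_1^2s/k_w$. It also yields

$$L_0\sqrt\tau\|\Delta\|_1\le CL_0\sqrt\tau\{B+t_1/(n\lambda_1)\}\le CF.$$

The prediction bound follows from (S.6).

For the last assertion, $\|b\|_1\le3y$ on the cone. Hence (S.6) gives

$$D(b)\ge\frac{k_w}{4s}\min\Big\{y^2,\frac y{3L_0\sqrt\tau}\Big\}.$$

When the second term is the minimum, the additional hypothesis gives $\frac32\lambda_1y\le D(b)/6$. Otherwise $\frac32\lambda_1y-D(b)/6\le14\lambda_1^2s/k_w$. So (2.1) holds with $\Gamma=14\lambda_1^2s/k_w$. The resulting $\ell_1$ bound implies $L_0\sqrt\tau\|\Delta\|_1\le C$, and (S.6) finishes the proof. ∎

### S1.6 Proof of Corollary 1

Take $\tau=\max(1,\theta)$ and put $K_\theta=2(1+\theta)$. We have $w\le\theta$ and $w(\eta)+w(-\eta)\ge\theta/(1+\theta)$. By symmetry, $\mathrm E\{wf(X)\}\ge\theta\,\mathrm Ef(X)/K_\theta$ for every even $f\ge0$. Consequently

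$$\frac\theta{K_\theta}\le W\le\theta,\qquad\frac wW\le K_\theta,\qquad\mathrm E_Q|X^\top b|\ge\frac{\mathrm E|X^\top b|}{K_\theta}.$$

Thus (C.3) holds with $\kappa=\kappa_0/K_\theta$. Also $\mathrm E_Q\exp\{(X^{(j)})^2/L_0^2\}\le2K_\theta$. Jensen's inequality and centering give (C.2) with $L=CL_0\sqrt{\log(2K_\theta)}$. Apply Theorem 1 with $\lambda=\lambda_1$. ∎

### S1.7 Proof of Lemma 2

The function $\eta\mapsto\min\{w(\eta),\tau\}$ is log-concave and nondecreasing. By (F3), the even centered moments of $X^{(j)}$ under $Q$ are at most those of a standard normal variable. Hence $\mathrm E_Q\exp\{(X^{(j)}-\bar x_j)^2/4\}\le\sqrt2$.

If $\beta^*=0$, then $Q=N(0,\Sigma)$ and the second claim is immediate. Otherwise, let $Z$ be $X^\top\beta^*$ divided by its standard deviation. Write $X^\top b=aZ+a'Z'$, where $Z'$ is standard normal and independent of $Z$, and $a^2+a'^2=b^\top\Sigma b$.

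Under $Q$, the variable $Z'$ remains standard normal and independent of $Z$. Since $v$ is nondecreasing in $Z$, Chebyshev's association inequality gives

$$\mathrm E_Q|Z|\ge\mathrm E_QZ_+\ge\mathrm EZ_+=(2\pi)^{-1/2}.$$

Conditioning on $Z$ and using the symmetry of $Z'$, we obtain

$$\mathrm E_Q|X^\top b|\ge\max\{|a|\,\mathrm E_Q|Z|,\ |a'|\,\mathrm E|Z'|\}\ge\tfrac14(a^2+a'^2)^{1/2}.\qquad∎$$

### S1.8 Proof of Theorem 3

The NB probabilities satisfy $p_y/p_{y-1}=q(\theta+y-1)/y$. Hence, for $f\ge0$,

$$\mathrm E\{\hat w(Y)f(Y)\mid X\}=w\,\mathrm E\{f(Y+1)\mid X\}.$$

In particular, $\mathrm E\{\hat w(Y)\mid X\}=w$. Concavity of $y\mapsto\theta y/(\theta+y)$ gives $\mathrm E\{\hat w(Y+1)\mid X\}\le1+w$. By Jensen's inequality,

$$v\ge\mathrm E[\min\{\hat w(Y),\tau\}\mid X]\ge w\,\mathrm E\Big\{\frac\tau{\tau+\hat w(Y+1)}\,\Big|\,X\Big\}\ge\frac{w\tau}{\tau+1+w}\ge\frac v3.$$

Chernoff's bounds show that $W/6\le\hat W\le2W$ with probability at least $1-2e^{-nW/(24\tau)}$. On this event, $\lambda_1\in[\lambda,12\lambda]$ for $\lambda=W/(720\sqrt{s\tau})$.

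By Lemma 2 we may take $L=2$ and $\kappa=1/4$. Suppose that $nW/\tau\ge C(st_s+t^2)$. Then $t$ is admissible and (2.2) holds. Since $\pi_\tau\le W/\tau$, Theorem 1 gives $\|\Delta\|_2\le C_3/\sqrt\tau$ with total probability at least $1-15e^{-t}$. The absolute constant $C_3$ does not depend on $K$.

Choose $K=\max(1,C_3)$. The supposition then follows from the hypothesis, because $W/\tau=\mathrm E\min(A/K^2,1)\ge G/K^2$. ∎

### S1.9 Proof of Theorem 4: the upper bound

Let $\Lambda=J/G$, and let $\Lambda_0$ be a large absolute constant. Assume that $nJ\ge C_4\bar s$ and $nG\ge C_4s$, where $C_4$ is chosen large after $\Lambda_0$.

If $\Lambda\le\Lambda_0$, then $nG\ge C_4\bar s/\Lambda_0$. Theorem 3 with $t=5$ and $\lambda_2=0$ gives the result.

Suppose now that $\Lambda>\Lambda_0$. Let $\tilde\beta$ be an $s$-sparse vector with

$$n\ell_n(\tilde\beta)\le1+\inf_{\|\beta\|_0\le s}n\ell_n(\beta).$$

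Put $T=e^{\Lambda/4}$, $\gamma=\beta^*/R$, $Z_i=X_i^\top\gamma$, $X_i'=X_i-Z_i\gamma$ and $A_i=\epsilon^2w_i$. The vectors $X_i'$ are independent of all the pairs $(Z_i,Y_i)$.

*Step 1: many observations are very precise.* Let $\Phi(y)=\mathrm E\{A/(A+e^y)\}$. Then $\Phi(0)=G$ and $\int_0^\infty\Phi=J$. We have

$$\frac A{A+e^y}=\big\{1+\epsilon^{-2}e^y(\theta^{-1}+e^{-RZ})\big\}^{-1},$$

which is jointly log-concave in $(y,Z)$. By (F3), $\Phi$ is log-concave.

Choose $y_0>0$ with $\Phi(y_0)=G/2$. Log-concavity gives $\Phi(y)\le G2^{-y/y_0}$ for $y\ge y_0$. Hence $J\le2Gy_0$, that is, $y_0\ge\Lambda/2$. It follows that

$$\frac G2\le\mathrm E\frac A{A+T^2}\le P(A>T)+\frac{1+T}{T^2}\,G.$$

For $T\ge8$, this gives $P(A>T)\ge G/4$.

Write $\{A>T\}=\{Z>z_T\}$ and put $z_*=\max(1,z_T)$. Then $P(Z>z_*)\ge P(Z>1)\,G/4\ge G/28$. Call $i$ *good* if $Z_i>z_*$ and $|\xi_i|\le2\sqrt{w_i}$. Since $\mathrm{Var}(\xi_i\mid X_i)=w_i$, each index is good with probability at least $G/40$.

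Let $N=\lceil nG/200\rceil$, so that $N\ge4s$. With probability at least $0.99$ there are at least $2N$ good indices. Retain the first $2N$.

*Step 2: every sparse direction is seen by half of them.* Define

$$\|b\|_*^2=z_*^2(\gamma^\top b)^2+\|b-(\gamma^\top b)\gamma\|_2^2\ge\|b\|_2^2.$$

Let $\mathcal V$ be the set of $b$ with $\|b\|_*=\epsilon$ that are supported on $S=H\cup S'$ for some $S'$ of size $s$.

Condition on all $(Z_i,Y_i)$. Fix such an $S$ and a set $I$ of $N$ retained indices. In coordinates that are orthonormal for $\|\cdot\|_*$, the map $b\mapsto(X_i^\top b)_{i\in I}$ on $\mathbb R^S$ has matrix $\mathbf M=[a,\mathbf V]$. Here $a=(Z_i/z_*)_{i\in I}$ satisfies $\|a\|_2\ge\sqrt N$, and $\mathbf V$ is an $N\times(|S|-1)$ standard Gaussian matrix.

Let $\chi$ be the norm of an independent standard Gaussian vector in $\mathbb R^N$. By rotation invariance, the singular values of $\tilde{\mathbf M}=[\chi a/\|a\|_2,\mathbf V]$ have the same law as those of a standard Gaussian matrix. The event $\{\chi^2\le N\}$ is independent of $\mathbf M$ and has probability at least $1/2$. On it, $\sigma_{\min}(\mathbf M)\ge\sigma_{\min}(\tilde{\mathbf M})$. By (F4),

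$$P\{\sigma_{\min}(\mathbf M)\le\sqrt N\,T^{-1/4}\}\le2(2eT^{-1/4})^{N/2}.$$

There are at most $e^{\bar s}4^N$ pairs $(S,I)$. The union bound is at most

$$2\exp(\bar s+N\log10-N\Lambda/32)\le0.01,$$

because $\Lambda>\Lambda_0$ and $N\Lambda\ge nJ/200\ge C_4\bar s/200$. Outside this event, every $b\in\mathcal V$ satisfies $|X_i^\top b|\ge u_0:=\epsilon T^{-1/4}$ for at least $N$ good indices.

For a good index, $w_i\ge T/\epsilon^2$. Hence $h_i\ge w_i/2$ and $w_iu_0^2\ge\sqrt T$. By Lemma 1(ii), for large $\Lambda_0$,

$$\delta_i(\pm u_0)\ge\frac{w_iu_0^2}{4e}-2\sqrt{w_i}\,u_0\ge\frac{\sqrt T}{12}.$$

By convexity, the same bound holds for all $|u|\ge u_0$. These $N$ indices therefore contribute at least $N\sqrt T/12$ to $\sum_i\delta_i(X_i^\top b)$.

*Step 3: the other observations cannot offset this.* Use $\delta_i\ge-\mathrm{dev}_i$ when $A_i>1$, and $\delta_i(u)\ge-\xi_iu$ when $A_i\le1$. Every good index has $A_i>1$. So the remaining terms sum to at least $-\mathcal L$, where

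$$\mathcal L=\sum_{A_i>1}\mathrm{dev}_i+\frac\epsilon{z_*}\Big|\sum_{A_i\le1}\xi_iZ_i\Big|+\sup_{b\in\mathcal V}\Big|\sum_{A_i\le1}\xi_iX_i'^\top b\Big|.$$

We bound the three means using $\mathrm E\min(A,1)\le2G$. The first is at most $4nG$, by Lemma 1(iii).

For the second, $A\le1$ implies $Z\le z_*$. Also, by monotonicity of $w(\cdot)$,

$$\mathrm E\{\min(A,1)Z^21(Z<0)\}\le\tfrac12\min\{\epsilon^2w(0),1\}\le\mathrm E\min(A,1).$$

Thus $\mathrm E\{AZ^21(A\le1)\}\le4z_*^2G$, and the second mean is at most $2\sqrt{nG}$.

For the third, condition on all $(Z_i,Y_i)$. The vector $\sum_{A_i\le1}\xi_iX_i'$ is then centered Gaussian with covariance at most $(\sum_{A_i\le1}\xi_i^2)I_p$. By (F6), the third mean is at most $C\sqrt{\bar s\,nG}$.

Since $\bar s\le nJ=\Lambda nG$, Markov's inequality gives $\mathcal L\le CnG\sqrt\Lambda$ with probability at least $0.99$. This constant depends on neither $\Lambda_0$ nor $C_4$.

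*Step 4: conclusion.* For large $\Lambda_0$, with probability at least $0.97$,

$$\inf_{b\in\mathcal V}\sum_i\delta_i(X_i^\top b)\ge nG\Big(\frac{e^{\Lambda/8}}{2400}-C\sqrt\Lambda\Big)>1.$$

If $\|\tilde\beta-\beta^*\|_2>\epsilon$, the segment $[0,\tilde\beta-\beta^*]$ contains some $b\in\mathcal V$. Convexity and the definition of $\tilde\beta$ give $\sum_i\delta_i(X_i^\top b)\le1$, a contradiction. ∎

### S1.10 Proof of Theorem 4: the lower bound

Let $K_1$ be a large absolute constant and put $\epsilon_1=K_1\epsilon$. For small $c$, we have $\epsilon_1\le\min(1,R)$. Put $R'=(R^2-\epsilon_1^2)^{1/2}$ and $d=s-1\ge2$.

We use the parameters $\beta_\omega=(R',\epsilon_1\omega)$, where $\omega\in\mathbb R^{p-1}$ is a $d$-sparse unit vector. Each is $s$-sparse with norm $R$. The linear predictor is $R'Z+u$, where $Z=X^{(1)}$ and $u\sim N(0,\epsilon_1^2)$ are independent.

Let $A'=\epsilon_1^2w(R'Z)$. For nondecreasing $f\ge0$,

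$$\mathrm Ef(R'Z)\le2\mathrm E\{f(R'Z)1(Z\ge0)\}\le2\mathrm Ef(RZ).$$

Therefore

$$\mathrm E\log(1+A')\le2K_1^2J,\qquad\mathrm E\min(1,A')\le4K_1^2G.\tag{S.7}$$

Write $P_\eta$ for the NB law with mean $e^\eta$. Lemma 1(ii) and $w(\eta+u)\le w(\eta)e^{|u|}$ give

$$\mathrm{KL}(P_{\eta+u}\|P_{\eta+u'})\le\tfrac12w(\eta)(u-u')^2e^{|u|+|u-u'|}.$$

If $(u,u')$ is centered Gaussian with variances at most one, the Cauchy–Schwarz inequality yields

$$\mathrm E\,\mathrm{KL}(P_{\eta+u}\|P_{\eta+u'})\le Cw(\eta)\,\mathrm E(u-u')^2.\tag{S.8}$$

*The term $\bar s/J$.* By (F6), there is a set $\Omega$ of $d$-sparse unit vectors with mutual distances at least $c_0$ and $\log|\Omega|\ge\max(2,c_0\bar s)$. Take $\omega$ uniform on $\Omega$. If $K_1>2/c_0$, a ball of radius $\epsilon$ contains at most one $\beta_\omega$.

As a reference law, keep the design and draw $Y$ from the mixture $\bar P_Z$ of $P_{R'Z+u'}$ over $u'\sim N(0,\epsilon_1^2)$. Given $Z$ and $u$, let

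$$\varrho^2=\frac{A'}{1+A'},\qquad\Pi_u=N\big(\varrho u,(1-\varrho^2)\epsilon_1^2\big),\qquad\varrho\ge0.$$

The chain rule and data processing give

$$\mathrm{KL}(P_{R'Z+u}\|\bar P_Z)\le\mathrm{KL}\{\Pi_u\|N(0,\epsilon_1^2)\}+\int\mathrm{KL}(P_{R'Z+u}\|P_{R'Z+u'})\,\Pi_u(du').$$

Average over $u$. The first term becomes $\frac12\log(1+A')$. In the second, $\mathrm E\{(u-u')^2\mid Z\}=2(1-\varrho)\epsilon_1^2\le2\epsilon_1^2/(1+A')$. So (S.8) bounds it by $CA'/(1+A')\le C\log(1+A')$.

By (S.7), the divergence of the whole sample from the reference law is at most $CK_1^2nJ$ for every $\omega$. By (F5), the average success probability of any estimator is at most

$$\frac{CK_1^2nJ}{c_0\bar s}+\frac{\log2}2.$$

This is less than $3/4$ when $n\le c\bar s/J$.

*The term $s/G$.* Take $\omega$ uniform on the unit sphere of the coordinates $2,\dots,s$. Let $\tilde X_i\in\mathbb R^d$ consist of those coordinates of $X_i$. Call $i$ *precise* if $A_i'>1$. Let $\omega_0$ be the projection of $\omega$ on the span of the precise $\tilde X_i$.

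Give the estimator $\omega_0$. Condition on $\omega_0$, on all $Z_i$, and on the precise observations. The precise responses depend on $\omega$ only through $\omega_0$. Conditionally, $\omega-\omega_0$ is therefore uniform on the sphere of radius $(1-\|\omega_0\|_2^2)^{1/2}$ in the orthogonal complement of that span. Call the dimension of this complement $d'$. Given $\omega$, the other observations remain independent, with their original laws given $Z_i$.

The number of precise indices is at most $V=\sum_i\min(1,A_i')$. If $n\le cs/G$, then (S.7) gives $\mathrm EV\le d/100$. Hence $\mathrm E\|\omega_0\|_2^2\le\mathrm EV/d\le1/100$. With probability at least $0.9$, we thus have $V\le d/4$ and $\|\omega_0\|_2^2\le3/4$.

On this event, $d'\ge3d/4$. Since $d'$ is an integer, $d'\ge2$ and $d'-1\ge3d/8$. By (F6), the conditional prior mass of any ball of radius $\epsilon$ is at most $(C/K_1)^{3d/8}$.

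For the reference law, draw the remaining responses from $P_{R'Z_i}$. By (S.8) with $u'=0$, the conditional divergence is at most $CV\le Cd$. By (F5), the conditional success probability is at most

$$\frac{Cd+\log2}{(3d/8)\log(K_1/C)}\le\frac12$$

for large $K_1$. The unconditional success probability is at most $0.6<3/4$.

Thus $n^*\ge c\max(\bar s/J,\ s/G)$, which proves the lower bound. ∎

### S1.11 Proof of Corollary 2

(i) Clearly $\mathrm Ew^2/\mathrm Ew\le\theta$. The ratio $w/\mu$ decreases in $\mu=e^{RZ}$. Chebyshev's association inequality, under the law tilted by $\mu$, gives

$$\frac{\mathrm Ew^2}{\mathrm Ew}\le\frac{\mathrm E(w\mu)}{\mathrm Ew}\le\frac{\mathrm E\mu^2}{\mathrm E\mu}=e^{3R^2/2}.$$

The hypothesis therefore implies $\mathrm EA^2\le\mathrm EA$. By the Cauchy–Schwarz inequality,

$$\mathrm EA\ge J\ge G\ge\frac{(\mathrm EA)^2}{\mathrm EA+\mathrm EA^2}\ge\frac{\mathrm EA}2.$$

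Now apply Theorems 3 and 4.

(ii) We have $w\le\theta$ everywhere and $w\ge\theta/2$ on $\{Z\ge1\}$. Hence $G\asymp\min(1,\theta\epsilon^2)$ and $J\asymp\log(1+\theta\epsilon^2)$. The claim follows from Theorem 4, since $s/(\theta\epsilon^2)\le\bar s/\log(1+\theta\epsilon^2)$. ∎

## S2. Auxiliary results

**(F1) Symmetrization** (van der Vaart and Wellner, 1996, Lemma 2.3.7). Let $f_1,\dots,f_n$ be independent processes with $\sup_b\sum_i\mathrm{Var}f_i(b)\le z^2$. Then

$$P\Big\{\sup_b\Big|\sum_i\big(f_i(b)-\mathrm Ef_i(b)\big)\Big|>4z\Big\}\le4P\Big\{\sup_b\Big|\sum_i\sigma_if_i(b)\Big|>z\Big\}.$$

**(F2) Contraction** (Ledoux and Talagrand, 1991, Theorem 4.12). Let each $\varphi_i$ be 1-Lipschitz with $\varphi_i(0)=0$. Let $f:\mathbb R_+\to\mathbb R_+$ be convex and increasing, and let $\mathcal U\subset\mathbb R^n$ be bounded. Then

$$\mathrm Ef\Big(\frac12\sup_{u\in\mathcal U}\Big|\sum_i\sigma_i\varphi_i(u_i)\Big|\Big)\le\mathrm Ef\Big(\sup_{u\in\mathcal U}\Big|\sum_i\sigma_iu_i\Big|\Big).$$

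**(F3) Log-concavity.** Marginals of log-concave functions are log-concave (Prékopa, 1973). If $Q$ has a log-concave density with respect to $N(0,\Sigma)$, then

$$\mathrm E_Q|b^\top(X-\mathrm E_QX)|^l\le\mathrm E_{N(0,\Sigma)}|b^\top X|^l\qquad(l\ge1)$$

(Brascamp and Lieb, 1976, Theorem 5.1).

**(F4) Smallest singular value** (Halko, Martinsson and Tropp, 2011, Proposition A.3). For an $N\times d$ standard Gaussian matrix with $2\le d\le N$,

$$P(\sigma_{\min}\le y\sqrt N)\le\Big(\frac{eNy}{N-d+1}\Big)^{N-d+1}.$$

The right side is at most $(2ey)^{N/2}$ if $d\le N/2$ and $2ey\le1$.

**(F5) Fano's inequality** (see Duchi and Wainwright, 2013). Suppose that a prior gives mass at most $e^{-y}$ to every ball of radius $\epsilon$. Suppose also that the prior mean of the divergence of the data law from some fixed law is at most $I$. Then the average probability that an estimator is within $\epsilon$ of the parameter is at most $(I+\log2)/y$.

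**(F6) Spheres and sparse vectors.**

(a) For $d\ge2$, a ball of radius $y$ has uniform measure at most $(Cy)^{d-1}$ on the unit sphere of $\mathbb R^d$. Hence this sphere contains a $c_0$-separated set of at least $e^d$ points, for a small absolute constant $c_0$.

(b) For $p'\ge4d$, there is a $c_0$-separated set of $d$-sparse unit vectors in $\mathbb R^{p'}$ with log-cardinality at least $cd\log(p'/d)$ (Massart, 2007, Lemma 4.10). In Section S1.10, $\Omega$ is the larger of the sets available from (a) and (b), with $p'=p-1$.

(c) If $g$ is centered Gaussian with covariance at most $I_p$, then

$$\mathrm E\sup\{|g^\top b|:\|b\|_0\le2s,\ \|b\|_2\le1\}\le C\sqrt{s\log(ep/s)}.$$

For identity covariance, see Plan and Vershynin (2013, Lemma 2.3). The general case follows by Jensen's inequality.
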